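# ON THE COST OF EXPONENTIAL TWISTING AT A DOMINATING POINT IN PATH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a rare set has a dominating point, simple exponential twisting is known to control every moment of the importance sampling estimator with subexponentially many samples. We determine how far this can be improved for the sample paths of an $n$-step real random walk with bounded i.i.d. steps. For any convex set with nonempty interior and a dominating point, $\exp(O(n^{1/3}))$ samples suffice. This order is attained by the event that the walk stays above a suitable curved obstacle. For such events we find the exact constant for each moment, and the sample size at which the estimator becomes consistent. No mixture of $\exp(o(n))$ product laws improves these constants. If the steps take at least three values, neither does any mixture of twisted laws, even when the twisting may be revised $o(n^{1/3})$ times in response to the path. With more than order $n^{1/3}$ revisions, the sample size falls to $\exp(o(n^{1/3}))$.

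*Key words and phrases.* Importance sampling, large deviations, dominating point, Airy function.

## 1. Introduction and summary

Let $P_n$ be the law of the rescaled path $X_n$ of a random walk, and let $E$ be a set of paths whose probability is exponentially small. Given $L$ independent paths from a law $Q_n$ with $1_EP_n\ll Q_n$, importance sampling estimates $P_n(E)$ by

$$\hat P_n(E)=\frac1L\sum_{l=1}^L1_E(X_n^{(l)})\frac{dP_n}{dQ_n}(X_n^{(l)}).\tag{1}$$

Sadowsky (1996) calls the sequence $\{Q_n\}$ *$\nu$-efficient* if $L=\exp(o(n))$ samples keep the $\nu$th moment of (1) comparable to $P_n(E)^\nu$. Under regularity conditions, he proves that *simple* twisting, with parameters fixed in advance, is $\nu$-efficient for all $\nu$ exactly when $E$ has a dominating point. For a level crossing set without such a point he uses *sequential* twisting, in which the parameters react to the path.

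Dieker and Mandjes (2005) and Guyader and Touchette (2020) sharpened these efficiency conditions. Without a dominating point a single twist can fail badly [Glasserman and Wang (1997)]. The usual remedies are mixtures [Sadowsky and Bucklew (1990), Chan and Lai (2007)] and feedback [Dupuis and Wang (2004, 2007)]. Convex sets with a dominating point are regarded as the easy case, and in finite dimensions they are: the corrections to the exponential rate are polynomial [Ney (1983)]. For smooth finite-dimensional Gaussian problems, Li, Reimann, Schorlepp and Stadler (2026) find that twisting needs order $n^{1/2}$ samples, where $1/n$ is the noise variance.

We ask what replaces $\exp(o(n))$ in Sadowsky's sample path setting. For convex sets the worst case is $\exp(\Theta(n^{1/3}))$. It occurs for the event that the path stays above an obstacle. Each obstacle has an explicit constant $K$, which is positive when the dominating path has curvature. Simple twisting then controls the $\nu$th moment with

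$$\exp\Big(\Big[\frac{\nu-\nu^{2/3}}{\nu-1}K+o(1)\Big]n^{1/3}\Big)$$

samples, and it becomes consistent at $\exp([K/3+o(1)]n^{1/3})$ samples. Our main result is that these constants are optimal within a large nonparametric class of samplers, which allows both mixing and a limited amount of feedback. We also show that the limit on feedback is of the right order.

The exponent $1/3$ and the Airy constant are familiar from the study of the probabilities themselves. See Groeneboom (1989) and Ferrari and Spohn (2005) for Brownian motion. Ott and Velenik (2025) show that the correction to the exponential rate is $\exp(-\Theta(n^{1/3}))$ for lattice bridges above a smooth, strongly concave obstacle. Mallein (2015) obtains the exact constant for area-weighted inhomogeneous walks. For regular obstacles, the moments of the *single* twisted law follow quickly from estimates of his type. These works do not treat simulation. The essential new step here is an estimate that holds, with the same constant, uniformly over the competing samplers (Lemma 4).

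Section 2 states the results. Section 3 describes the geometry of obstacle sets and gives examples. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2. Presentation of results

Let $Z_1,Z_2,\dots$ be i.i.d. with a nondegenerate law $p$ of bounded support. Write $\mu$ for the mean and $\underline z<\bar z$ for the endpoints of the support. Put

$$\Lambda_Z(\alpha)=\log\mathbb E_p[\exp(\alpha Z)],\qquad p^\alpha(dz)=\exp(\alpha z-\Lambda_Z(\alpha))\,p(dz).$$

Let $\mathscr X$ be the space of continuous functions on $[0,1]$ vanishing at $0$, with the supremum norm. Let $X_n\in\mathscr X$ interpolate linearly the values $X_n(k/n)=(Z_1+\dots+Z_k)/n$. We identify laws of $X_n$ with laws of $(Z_1,\dots,Z_n)$. Mogulskii's rate function is $I(x)=\int_0^1\Lambda_Z^*(\dot x)\,dt$ for absolutely continuous $x$, and $+\infty$ otherwise. We write $I(E)=\inf_EI$.

For a finite signed measure $\lambda$ on $(0,1]$, set $\langle\lambda,x\rangle=\int x\,d\lambda$ and

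$$\theta(t)=\lambda((t,1]),\qquad\theta_k=n\int_{(k-1)/n}^{k/n}\theta(t)\,dt,\qquad\Lambda(\lambda)=\int_0^1\Lambda_Z(\theta(t))\,dt.$$

The simple twisted law is $P_n^\lambda=p^{\theta_1}\times\dots\times p^{\theta_n}$. We call $(\gamma,\lambda)$ a *dominating pair* for $E$ if $\gamma\in\bar E$ and

$$I(\gamma)=I(E)=\langle\lambda,\gamma\rangle-\Lambda(\lambda),\qquad\langle\lambda,x-\gamma\rangle\ge0\quad\text{for all }x\in E.\tag{2}$$

All sampling laws are assumed to satisfy $1_EP_n\ll Q_n$. For real $\nu>1$, define the normalized weight and its moment by

$$\Xi_n=\frac{1_E}{P_n(E)}\frac{dP_n}{dQ_n},\qquad M_\nu(Q_n)=\mathbb E_{Q_n}[\Xi_n^\nu].$$

**Remark 1.** Fix an integer $\nu\ge2$ and $c>1$. Sadowsky's sample size is the least $L$ for which $\mathbb E[\hat P_n(E)^\nu]\le cP_n(E)^\nu$. It lies within constant factors of $M_\nu^{1/(\nu-1)}$. Indeed, put $x=M_\nu^{1/(\nu-1)}/L$ and expand the $\nu$th power of (1). The diagonal terms show that the relative moment is at least $x^{\nu-1}$. Since $M_j^{1/(j-1)}$ increases with $j$, it is at most $1+C_\nu x$ when $x\le1$.

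**Theorem 1.** *Let $E\subset\mathscr X$ be a convex Borel set with nonempty interior and a dominating pair $(\gamma,\lambda)$. There is a $C<\infty$ such that $\Xi_n\le\exp(Cn^{1/3})$ for $Q_n=P_n^\lambda$ and all large $n$. Hence $M_\nu(P_n^\lambda)^{1/(\nu-1)}\le\exp(Cn^{1/3})$ for every $\nu>1$.*

By an *obstacle* we mean a continuous function $e$ on $[0,1]$ such that

$$e(0)<0,\qquad\mu<\sup_{0<t\le1}e(t)/t<\bar z.\tag{3}$$

The corresponding *obstacle set* is $E=\{x\in\mathscr X:x(t)\ge e(t)\text{ for all }t\}$.

Let $\gamma$ be the least concave function such that $\gamma\ge e$, $\gamma(0)\ge0$ and $\gamma(t)-\mu t$ is nondecreasing. Define $\theta$, and with it $\lambda$, by $\Lambda_Z'(\theta(t))=\dot\gamma(t+)$ for $t<1$. Section 3 shows that $\lambda\ge0$ and that $(\gamma,\lambda)$ is a dominating pair. Let $w$ be the density of the absolutely continuous part of $\lambda$, and let $\sigma^2(t)=\Lambda_Z''(\theta(t))$. With $a_1=-2.338\ldots$ the largest zero of the Airy function, put

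$$K=\kappa\int_0^1(\sigma w)^{2/3}dt=\kappa\int_0^1\Big(\frac{|\ddot\gamma|}{\sigma}\Big)^{2/3}dt,\qquad\kappa=2^{-1/3}|a_1|.\tag{4}$$

Here $\ddot\gamma$ is the almost everywhere derivative. The constant $K$ is finite, and it is positive unless $\ddot\gamma=0$ a.e.

We next describe the competing samplers. A *plan* is an $n$-tuple of probability laws on $[\underline z,\bar z]$. It is *twisted* if its entries are $p^{\alpha_1},\dots,p^{\alpha_n}$ for some real numbers $\alpha_k$.

A *sampler* first draws a random seed from any distribution. At step $k$ it holds a plan $\Pi_k$, which is a measurable function of the seed and $Z_1,\dots,Z_{k-1}$. It draws $Z_k$ from the $k$th entry of $\Pi_k$. A *revision* is an index $k$ with $\Pi_{k+1}\ne\Pi_k$. The law $Q_n$ is that of the steps, with the seed integrated out.

Let $\mathscr C$ be the class of sequences $\{Q_n\}$ produced by samplers that always make at most $r_n=o(n^{1/3})$ revisions and satisfy one of the following conditions.

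(a) The plans come from a fixed list of $N_n$ arbitrary plans, where $(r_n+1)\log N_n=o(n)$.

(b) All plans are twisted, and the support of $p$ has at least three points.

With $r_n=0$, condition (a) gives all mixtures of $\exp(o(n))$ product laws on $[\underline z,\bar z]^n$. Condition (b) gives all mixtures of simple twisted laws, including continuous mixtures. Samplers that switch marginals at a stopping time, like Sadowsky's level crossing sampler, have $r_n=1$ and $N_n=2$.

**Theorem 2.** *Let $E$ be an obstacle set and let $\nu>1$. Every $\{Q_n\}\in\mathscr C$ satisfies*

$$\liminf_{n\to\infty}n^{-1/3}\log M_\nu(Q_n)\ \ge\ (\nu-\nu^{2/3})K\ =\ \lim_{n\to\infty}n^{-1/3}\log M_\nu(P_n^\lambda).$$

Moments can overstate the number of samples that an estimator needs [Chatterjee and Diaconis (2018)]. The next result shows that the obstruction also affects the typical value of (1).

**Theorem 3.** *Let $E$ be an obstacle set with $K>0$.*

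(i) *Let $\{Q_n\}\in\mathscr C$ and $L\le\exp(\ell n^{1/3})$, where $0<\ell<K/3$. For every $\varepsilon>0$, with probability tending to one,*

$$\frac{\hat P_n(E)}{P_n(E)}\le\exp\big(-[\Delta(\ell)-\varepsilon]n^{1/3}\big),\qquad\Delta(\ell)=\ell+\frac{2(K/3)^{3/2}}{\sqrt\ell}-K>0.$$

(ii) *If $Q_n=P_n^\lambda$ and $L\ge\exp(\ell n^{1/3})$ with $\ell>K/3$, then $\hat P_n(E)/P_n(E)\to1$ in probability.*

Finally, the limit on revisions cannot be raised beyond order $n^{1/3}$.

**Theorem 4.** *Let $E$ be an obstacle set and suppose that $r_n/n^{1/3}\to\infty$. There are samplers with twisted plans and at most $r_n$ revisions, made at deterministic times, such that $\log M_\nu(Q_n)=o(n^{1/3})$ for every $\nu>1$.*

## 3. Obstacle sets

**Proposition 1.** *An obstacle set $E$ is closed and convex, has nonempty interior, and satisfies $0<I(E)=I(E^o)<\infty$. The pair $(\gamma,\lambda)$ is dominating. The measure $\lambda$ is nonnegative and is supported by the compact set $\{t:\gamma(t)=e(t)\}\subset(0,1]$.*

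**Proof.** Let $b$ be the supremum in (3). The function $bt$ has the properties that define $\gamma$, and these properties survive pointwise infima. Thus $\gamma$ exists, $\mu t\le\gamma(t)\le bt$, and the slopes of $\gamma$ lie in $[\mu,b]\subset(\underline z,\bar z)$. It follows that $\theta$ is bounded, nonnegative, nonincreasing and right continuous. It therefore defines a finite measure $\lambda\ge0$.

Suppose that $\gamma(t)>e(t)$. If $t<1$, replacing $\gamma$ by a short chord near $t$ preserves its defining properties. By minimality, $\gamma$ is affine near $t$. If $t=1$, replace a short final piece by a line of slope $\mu$. Minimality then gives $\theta=0$ near $1$. This proves the assertion about the support, and hence $\langle\lambda,x-\gamma\rangle\ge0$ on $E$.

We have $\langle\lambda,x\rangle=\int\theta\dot x\,dt$ for absolutely continuous $x$. Fenchel's inequality gives $I(x)\ge\langle\lambda,x\rangle-\Lambda(\lambda)$, with equality at $\gamma$. This proves (2).

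For small $\eta>0$ the path $\gamma(t)+\eta t$ lies in $E^o$, and its rate tends to $I(\gamma)$ as $\eta\downarrow0$. Finally, $I(\gamma)>0$ because (3) excludes $\gamma(t)\equiv\mu t$. Closedness and convexity are clear. □

The paths $\gamma(t)+\eta t$ are exposed points of $I$. So $E$ is a continuity set with a dominating point in Sadowsky's sense, and his results make $\{P_n^\lambda\}$ efficient for every $\nu$.

For an example with any step law, take $0<a<4(\bar z-\mu)$ and

$$e(t)=\mu t+a\Big(\frac t2-\frac{t^2}4-\frac1{16}\Big).$$

Then $\gamma(t)=(\mu+a/4)t$ on $[0,1/2]$. On $[1/2,1]$ we have $\gamma=e$ and $|\ddot\gamma|=a/2$. Hence $K>0$, and the order in Theorem 1 is sharp for every $p$.

Restrictions like those in (a) and (b) are necessary. If $p$ has finite support, the zero variance law $P_n(\cdot\mid E)$ is a mixture of at most $|\operatorname{supp}p|^n$ point masses, and each point mass is a product law. Thus $o(n)$ cannot be replaced by $O(n)$ in (a). If the support has two points, each such point mass is also a limit of twisted plans. Mixtures of twisted plans then bring $M_\nu$ arbitrarily close to $1$, so three points are needed in (b).

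## 4. Proofs

Fix a dominating pair $(\gamma,\lambda)$. Write $P^*=P_n^\lambda$, with expectation $\mathbb E^*$, and put $\sigma_k^2=\Lambda_Z''(\theta_k)$. Define

$$Y_n=n^{2/3}(X_n-\gamma),\qquad H_n=\langle\lambda,Y_n\rangle,\qquad\Psi_n(s)=\mathbb E^*[\exp(-sn^{1/3}H_n);E].$$

On $E$ we have $H_n\ge0$. Since $dP_n/dP^*$ is a constant multiple of $\exp(-n^{1/3}H_n)$,

$$\Xi_n=\frac{1_E\exp(-n^{1/3}H_n)}{\Psi_n(1)}\,\frac{dP^*}{dQ_n}.\tag{5}$$

The first part of (2) forces equality in Fenchel's inequality, so $\dot\gamma=\Lambda_Z'(\theta)$ a.e. The oscillations of $\theta$ on the intervals $[(k-1)/n,k/n)$ sum to at most $\|\lambda\|$. Consequently

$$\sup_t|\mathbb E^*Y_n(t)|=O(n^{-1/3}),\qquad\sum_k\int_{(k-1)/n}^{k/n}|\sigma_k^2-\sigma^2(t)|\,dt=O(1/n).\tag{6}$$

We use the blocking method of small deviations theory [Mogulskii (1974), Mallein (2015)]. For an integer $T\ge2$, let

$$J=\lfloor n^{1/3}/T\rfloor,\qquad t_j=\lfloor jn/J\rfloor/n,\qquad B_j=(t_{j-1},t_j].$$

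Then $n^{1/3}|B_j|\to T$ uniformly in $j$. Step $k$ belongs to block $j$ if $k/n\in B_j$. Starting block $j$ at $y$ means considering $y+Y_n(\cdot)-Y_n(t_{j-1})$ in place of $Y_n$.

**Lemma 1.** *Fix $T$, $\delta>0$ and $g\in C[0,1]$. There is a $c>0$ with the following property for all large $n$ and all $j$. If block $j$ is started within $\delta$ of $g(t_{j-1})$, then with $P^*$-probability at least $c$ we have $|Y_n-g|<2\delta$ on $B_j$ and $|Y_n(t_j)-g(t_j)|<\delta$.*

**Proof.** Take any sequence of blocks and starting points. Along a subsequence, the starting value of $Y_n-g$ converges to some $y\in[-\delta,\delta]$, and the variance of the block increment converges to some $v\in(0,\infty)$. The oscillation of $g$ on the block tends to zero. By (6) and the invariance principle for triangular arrays, $Y_n-g$, parametrized by accumulated variance, converges to Brownian motion on $[0,v]$ started at $y$. The required event is open and has positive probability in the limit. So the probabilities cannot tend to zero along any sequence. □

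**Proof of Theorem 1.** Let $E$ contain the open ball of radius $2\delta$ about $x_0$, and put $g=x_0-\gamma$. Applying Lemma 1 to each block, with $T=2$, gives $P^*(\|Y_n-g\|<2\delta)\ge c^J$. On this event $\gamma+Y_n\in E^o$, and by convexity

$$X_n=(1-n^{-2/3})\gamma+n^{-2/3}(\gamma+Y_n)\in E.$$

On the same event $H_n\le\|\lambda\|(\|g\|+2\delta)$. Thus $\Psi_n(1)\ge\exp(-Cn^{1/3})$. The theorem follows from (5) and $\mathbb E^*\Xi_n=1$. □

From now on $E$ is an obstacle set. By Proposition 1, $Y_n\ge0$ on the support of $\lambda$ whenever $X_n\in E$.

Let $W$ be standard Brownian motion. For constants $\sigma>0$ and $w\ge0$, consider the operator $-\frac12\sigma^2d^2/dy^2+wy$ on $(0,\infty)$ with a Dirichlet condition at $0$. The bottom of its spectrum is $\kappa(\sigma w)^{2/3}$. For $w>0$ the ground state is a shifted and rescaled Airy function. For $A\ge1$ we approximate the wall and the linear potential by

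$$V_A(y)=\min\{A,\ y^++Ay^-\}.$$

The next lemma says that no deterministic drift lowers the exponential cost of staying near the wall.

**Lemma 2.** *Put*

$$\rho_{T,A}(\sigma,w)=\sup_{g\in C[0,T]}\mathbb E\exp\Big(-w\int_0^TV_A(\sigma W_v+g(v))\,dv\Big).$$

*There are numbers $\mathcal E_A(\sigma,w)\ge0$, nondecreasing in $A$, such that*

$$\limsup_{T\to\infty}T^{-1}\log\rho_{T,A}\le-\mathcal E_A,\qquad\lim_{A\to\infty}\mathcal E_A\ge\kappa(\sigma w)^{2/3}.$$

**Proof.** Let $\mathcal E_A$ be the infimum of $\int(\frac12\sigma^2\phi'^2+wV_A\phi^2)\,dy$ over $\phi\in H^1(\mathbb R)$ with $\|\phi\|_2=1$. Translation is an isometry of $L^2(\mathbb R)$. So, for every constant $a$, the Feynman–Kac semigroup with potential $wV_A(\cdot+a)$ has norm $\exp(-v\mathcal E_A)$ at time $v$.

Suppose first that $g$ is a step function. The evolution from time $1$ to time $T$ is a product of these semigroups, so its norm is at most $\exp(-(T-1)\mathcal E_A)$. Discard the potential on $[0,1]$. Apply the evolution to $1_{[-T^2,T^2]}$ and pair the result with the density of $\sigma W_1$. This bounds the expectation by

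$$C_\sigma T\exp(-(T-1)\mathcal E_A)+P(|\sigma W_T|>T^2).$$

Since $V_A$ is Lipschitz, uniform approximation extends the bound to continuous $g$. This proves the first inequality.

For the second, we may assume that $w>0$ and that $\mathcal E_\infty=\lim_A\mathcal E_A$ is finite. Near minimizers $\phi_A$ are bounded in $H^1$ and satisfy $\int_{|y|>R}\phi_A^2\le C/R$ for $A\ge R$. A subsequence therefore converges in $L^2$, and weakly in $H^1$, to a unit vector $\phi$. For each fixed $A$, the energy of $\phi$ is at most $\mathcal E_\infty$. Letting $A\to\infty$ shows that $\phi$ vanishes on $(-\infty,0]$ and that

$$\kappa(\sigma w)^{2/3}\le\int_0^\infty\big(\tfrac12\sigma^2\phi'^2+wy\phi^2\big)dy\le\mathcal E_\infty.\qquad\square$$

A sampler could still stay near the wall by reducing the variance of its steps. For twisted plans, one statistic detects every such attempt.

**Lemma 3.** *Suppose that the support of $p$ has at least three points, and let $\Theta$ be a compact interval. For $\vartheta\in\Theta$, let $f_\vartheta$ be the monic quadratic orthogonal to $1$ and $z$ in $L^2(p^\vartheta)$. For every $\varepsilon>0$ there is a $C_\varepsilon\in(0,\infty)$ such that*

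$$|\Lambda_Z''(\alpha)-\Lambda_Z''(\vartheta)|\le\varepsilon+C_\varepsilon\,\mathbb E_{p^\alpha}[f_\vartheta(Z)]\qquad(\alpha\in\mathbb R,\ \vartheta\in\Theta).$$

**Proof.** The polynomial $f_\vartheta$ has two distinct roots in $(\underline z,\bar z)$. Otherwise some affine $h$ would make $hf_\vartheta$ nonnegative on $[\underline z,\bar z]$ with at most two zeros, contradicting orthogonality.

For $\alpha\ne\vartheta$, let $h$ be the affine function that agrees with $\exp((\alpha-\vartheta)z)$ at the two roots. By strict convexity,

$$f_\vartheta(z)\,[\exp((\alpha-\vartheta)z)-h(z)]>0$$

except at the roots. Integrating against $p^\vartheta$ gives $\mathbb E_{p^\alpha}[f_\vartheta]>0$. The limits as $\alpha\to\pm\infty$ are $f_\vartheta(\bar z)$ and $f_\vartheta(\underline z)$, which are also positive.

Thus $\mathbb E_{p^\alpha}[f_\vartheta]$ extends to a continuous nonnegative function on $[-\infty,\infty]\times\Theta$ that vanishes only when $\alpha=\vartheta$. The left side of the inequality also extends continuously and vanishes there. Compactness finishes the proof. □

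We now pass from blocks to Brownian motion. Call $t\in(0,1)$ *regular* if $\theta$ is continuous at $t$ and the total variation of $\lambda-w(t)\,\mathrm{Leb}$ on $[t-h,t+h]$ is $o(h)$. Almost every $t$ is regular, by Lebesgue's differentiation theorem.

Fix a regular $t$, and let $j=j_n(t)$ index the block containing it. Let $\tilde Y_n$ be the path on this block, with time mapped linearly onto $[0,T]$. For bounded measurable $V$, uniformly over paths,

$$n^{1/3}\int_{B_j}V(Y_n)\,d\lambda=w(t)\int_0^TV(\tilde Y_n(v))\,dv+o(1).\tag{7}$$

Call a plan $(q_k)$ *$\delta$-close* on a block if the sum of $|\operatorname{var}(q_k)-\sigma_k^2|$ over the block is at most $\delta n^{2/3}$. Suppose that block $j_n(t)$ has a deterministic start and independent steps from a $\delta_n$-close plan, where $\delta_n\to0$. The steps are bounded, and the accumulated variance converges uniformly to $\sigma^2(t)v$. The invariance principle gives

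$$\tilde Y_n-\mathbb E\tilde Y_n\Rightarrow\sigma(t)W\quad\text{in }C[0,T].\tag{8}$$

The following lemma is the key estimate.

**Lemma 4.** *For each $\{Q_n\}\in\mathscr C$ there are sets of paths $G_n$ and a $c>0$ such that $P^*(G_n^c)\le\exp(-c\sqrt n)$ for large $n$ and, for every $s>0$,*

$$\limsup_{n\to\infty}n^{-1/3}\log\mathbb E_{Q_n}[\exp(-sn^{1/3}H_n);E\cap G_n]\le-Ks^{2/3}.\tag{9}$$

*In case* (b), *$G_n$ does not depend on the sampler.*

**Proof.** Fix $s$, $T$ and $A$, and put

$$F_j=\exp\Big(-sn^{1/3}\int_{B_j}V_A(Y_n)\,d\lambda\Big)\in(0,1].$$

On $E$ we have $\exp(-sn^{1/3}H_n)\le\prod_jF_j$.

*Step 1: one block.* Let $\delta_n\to0$. Let $\rho_{n,j}$ be the supremum of $\mathbb EF_j$ over all starting points and all plans that are $\delta_n$-close on block $j$. For regular $t$ we claim that

$$\limsup_n\rho_{n,j_n(t)}\le\rho_{T,A}(\sigma(t),sw(t)).\tag{10}$$

The functionals $\omega\mapsto\exp(-sw(t)\int_0^TV_A(\omega+g)\,dv)$ are bounded and Lipschitz uniformly in $g$. Weak convergence in (8) therefore gives convergence of their expectations uniformly in $g$. Apply this along nearly maximizing plans and starting points, with $g=\mathbb E\tilde Y_n$. Together with (7), this proves (10). No restriction on the means of the steps is needed.

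*Step 2: the test in case* (a). A *history* is a possible value $h$ of $(\Pi_1,\dots,\Pi_n)$. There are at most $\mathcal N=(nN_n)^{r_n+1}$ histories, and $\log\mathcal N=o(n)$.

Let $Q^h=\prod_kq_k^h$ be the product of the marginals used along $h$. Given the seed, the sampler and $Q^h$ have the same transition kernels along paths that produce $h$. Hence, for every set of paths $G$,

$$\operatorname{Prob}(X_n\in G,\ \text{history}=h)\le Q^h(G).\tag{11}$$

Define $\varepsilon_n\to0$ by $n\varepsilon_n=2\log\mathcal N+\sqrt n$. Call $h$ *remote* if

$$\sum_kd_{\rm TV}(q_k^h,p^{\theta_k})^2\ge n\varepsilon_n.$$

The Hellinger affinity of two laws is at most $\exp(-d_{\rm TV}^2/2)$, and it is multiplicative over products. For remote $h$, the likelihood ratio test therefore gives a set $G^h$ with

$$P^*((G^h)^c)+Q^h(G^h)\le\exp(-n\varepsilon_n/2).$$

Let $G_n$ be the intersection of these sets. Then $P^*(G_n^c)\le\exp(-\sqrt n/2)$. By (11), the probability that the sampler has a remote history and lands in $G_n$ obeys the same bound.

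If $h$ is not remote, boundedness of the steps and the Cauchy–Schwarz inequality give

$$\sum_k|\operatorname{var}(q_k^h)-\sigma_k^2|\le Cn\varepsilon_n^{1/2}.$$

Take $\delta_n=\varepsilon_n^{1/4}$. Then $(q_k^h)$ is $\delta_n$-close on all but $C\varepsilon_n^{1/4}n^{1/3}$ blocks.

Let $D_j$ be the event that the plan changes within block $j$, or that the plan at its first step is not $\delta_n$-close on it. For histories that are not remote, at most $r_n'=r_n+C\varepsilon_n^{1/4}n^{1/3}=o(n^{1/3})$ of the $D_j$ occur. In this case let $G_{n,j}$ be the whole space.

*Step 3: the test in case* (b). Apply Lemma 3 with $\Theta$ containing the range of $\theta$. Let $G_n$ be the event that $\sum f_{\theta_k}(Z_k)\le n^{7/12}$ over every run of at most $n^{2/3}$ consecutive indices. Under $P^*$ the summands are independent, bounded and centered. Hoeffding's inequality gives $P^*(G_n^c)\le n^2\exp(-c'\sqrt n)$.

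For large $n$, $G_n$ is contained in each of the events

$$G_{n,j}=\Big\{\sum_{k/n\in B_j}f_{\theta_k}(Z_k)\le(T+2)n^{7/12}\Big\}.$$

Consider the mean of this sum under a twisted plan. If it exceeds $n^{5/8}$, Chebyshev's inequality shows that $G_{n,j}$ has probability $O(n^{2/3-5/4})$ under that plan. Otherwise Lemma 3 shows that the plan is $\delta_n$-close on the block, with

$$\delta_n=\inf_{\varepsilon>0}\,(2T\varepsilon+C_\varepsilon n^{-1/24})\to0.$$

Let $D_j$ be the event that the plan changes within block $j$. At most $r_n'=r_n$ of these events occur.

*Step 4: multiplying over blocks.* Fix $\eta\in(0,1)$, and in both cases put

$$F_j'=F_j1_{G_{n,j}}1_{D_j^c}+\eta1_{D_j}.$$

Condition on the seed and the steps before block $j$. As in (11), the law of the block restricted to $D_j^c$ is dominated by the product law of its initial plan. Steps 2 and 3 show that the conditional mean of $F_j'$ is at most $\rho_{n,j}+2\eta$ for large $n$.

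On $G_n$, excluding remote histories in case (a), we have $\prod F_j\le\eta^{-r_n'}\prod F_j'$. So the expectation in (9) is at most

$$\eta^{-r_n'}\prod_j(\rho_{n,j}+2\eta)+\exp(-\sqrt n/2).$$

The logarithms of the factors are bounded, and therefore

$$n^{-1/3}\sum_j\log(\rho_{n,j}+2\eta)=\frac1T\int_0^1\log(\rho_{n,j_n(t)}+2\eta)\,dt+o(1).$$

Apply (10) and the reverse Fatou lemma, and then let $\eta\downarrow0$. The left side of (9) is at most

$$\int_0^1T^{-1}\log\rho_{T,A}(\sigma(t),sw(t))\,dt.$$

The sets $G_n$ do not depend on $s$, $T$ or $A$, and this integrand is nonpositive. Let $T\to\infty$ using reverse Fatou, and then let $A\to\infty$ using monotone convergence. Lemma 2 gives (9). □

The next lemma is a version of Mallein's (2015) estimate. We prove it because $\lambda$ may have a singular part and an irregular density.

**Lemma 5.** *For every $s>0$, $n^{-1/3}\log\Psi_n(s)\to-Ks^{2/3}$.*

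**Proof.** The upper bound follows from Lemma 4 with $Q_n=P^*$, which satisfies (a).

For the lower bound, fix $T$ and $0<4\delta<R$. Let $\rho_{n,j}^-$ be the infimum, over starting points in $[\delta,3\delta]$, of

$$\mathbb E^*\Big[\exp\Big(-sn^{1/3}\int_{B_j}Y_n\,d\lambda\Big);\ 0<Y_n<R\text{ on }B_j,\ Y_n(t_j)\in(\delta,3\delta)\Big].$$

For large $n$ we have $\lambda(B_1)=0$. The constraint $X_n\ge e$ also holds automatically on $B_1$, because $e(0)<0$ and the steps are bounded. By the central limit theorem, $P^*(Y_n(t_1)\in(\delta,3\delta))$ is bounded away from zero. Since $\gamma\ge e$, the Markov property gives $\Psi_n(s)\ge c'\prod_j\rho_{n,j}^-$.

For regular $t$, relations (6)–(8) and the portmanteau theorem give $\liminf_n\rho_{n,j_n(t)}^-\ge b_T(t)$. Here, writing $\omega=y+\sigma(t)W$,

$$b_T(t)=\inf_{\delta\le y\le3\delta}\mathbb E\Big[\exp\Big(-sw(t)\int_0^T\omega\,dv\Big);\ 0<\omega<R\text{ on }[0,T],\ \omega(T)\in(\delta,3\delta)\Big].$$

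Lemma 1 with $g\equiv2\delta$ shows that $\log\rho_{n,j}^-+4s\delta n^{1/3}\lambda(B_j)$ is bounded below, uniformly in $j$ and large $n$. Fatou's lemma applied to these quantities gives

$$\liminf_nn^{-1/3}\log\Psi_n(s)\ge\int_0^1T^{-1}\log b_T(t)\,dt-4s\delta\|\lambda\|.$$

Let $\mathcal D_R(t)$ be the lowest Dirichlet eigenvalue of $-\frac12\sigma^2(t)d^2/dy^2+sw(t)y$ on $(0,R)$. The eigenfunction expansion gives $T^{-1}\log b_T(t)\to-\mathcal D_R(t)$. Confining $\omega$ to $(0,4\delta)$ gives the integrable lower bound $T^{-1}\log b_T(t)\ge-C_\delta-4s\delta w(t)$. So Fatou's lemma applies as $T\to\infty$.

By the variational principle, $\mathcal D_R(t)$ decreases to $\kappa(s\sigma(t)w(t))^{2/3}$ as $R\to\infty$. It is at most $C+sw(t)$ for $R\ge1$. Let $R\to\infty$ and then $\delta\downarrow0$. □

**Proof of Theorem 2.** By (5) and Hölder's inequality,

$$\begin{aligned}\Psi_n(\nu)-P^*(G_n^c)&\le\Psi_n(1)\,\mathbb E_{Q_n}\big[\Xi_n\exp(-(\nu-1)n^{1/3}H_n);E\cap G_n\big]\\&\le\Psi_n(1)\,M_\nu(Q_n)^{1/\nu}\,\mathbb E_{Q_n}\big[\exp(-\nu n^{1/3}H_n);E\cap G_n\big]^{(\nu-1)/\nu}.\end{aligned}$$

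Lemmas 4 and 5 now give

$$\liminf_nn^{-1/3}\log M_\nu(Q_n)\ge-\nu K\nu^{2/3}+\nu K+(\nu-1)K\nu^{2/3}=(\nu-\nu^{2/3})K.$$

For the simple twist, $M_\nu(P^*)=\Psi_n(\nu)/\Psi_n(1)^\nu$, and Lemma 5 gives the limit. □

**Proof of Theorem 3.** We truncate the weights, in the manner of Chatterjee and Diaconis (2018).

For (i), take $(3\ell/K)^{3/2}<s<1$, and put

$$\ell'=\tfrac13Ks^{2/3}>\ell,\qquad u=\tfrac23Ks^{-1/3},\qquad\Gamma_n=E\cap G_n\cap\{H_n\le u\}.$$

Lemma 4 and Markov's inequality give

$$Q_n(\Gamma_n)\le\exp([su-Ks^{2/3}+o(1)]n^{1/3})=\exp(-[\ell'+o(1)]n^{1/3}).\tag{12}$$

With probability tending to one, no sample falls in $\Gamma_n$. The contribution of the other samples to $\hat P_n(E)/P_n(E)$ has mean

$$P_n(\Gamma_n^c\mid E)\le\frac{P^*(G_n^c)+\exp(-(1-s)un^{1/3})\Psi_n(s)}{\Psi_n(1)}=\exp(-[\Delta(\ell')+o(1)]n^{1/3}).$$

Choose $s$ so that $\Delta(\ell')>\Delta(\ell)-\varepsilon$, and apply Markov's inequality. The positivity of $\Delta(\ell)$ follows from the arithmetic–geometric mean inequality.

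For (ii), choose $K-\ell<u<2K/3$. For $s>1$ close enough to $1$, Lemma 5 gives

$$P_n(H_n<u\mid E)\le\exp((s-1)un^{1/3})\Psi_n(s)/\Psi_n(1)\to0.$$

So the sample average of $\Xi_n1_{\{H_n<u\}}$ tends to zero in mean. The remaining variable $\Xi_n1_{\{H_n\ge u\}}$ has mean tending to one and is bounded by $\exp([K-u+o(1)]n^{1/3})=o(L)$. The variance of its sample average therefore tends to zero. □

**Remark 2.** In case (b), the set $\Gamma_n$ does not depend on the sampler. Since (12) holds for every sequence, it holds uniformly over samplers with twisted plans and at most $r_n$ revisions. Part (i) therefore remains true if each replication uses such a sampler chosen from the outcomes of earlier replications, and is weighted by its own likelihood ratio. Learning the twisting parameters during the simulation does not lower the threshold.

To prove Theorem 4 we use the subsolution idea of Dupuis and Wang (2007), applied on the scale of $Y_n$. Put $\mathscr Y_t=[0,\infty)$ if $w(t)>0$, and $\mathscr Y_t=\mathbb R$ otherwise. On $E$ we have $Y_n(t)\in\mathscr Y_t$ for almost every $t$, and $H_n\ge\int wY_n\,dt$.

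**Lemma 6.** *For each $\varepsilon>0$ there is a smooth function $U$ on $[0,1]\times\mathbb R$, bounded together with each of its derivatives, such that*

$$\int_0^1\sup_{y\in\mathscr Y_t}\Big\{\frac{\sigma^2(t)}2(U_{yy}+U_y^2)(t,y)-w(t)y\Big\}\,dt\le-K+\varepsilon.$$

**Proof.** Fix $\eta>0$. Let $b$ be the logarithmic derivative of $\operatorname{Ai}(2^{1/3}(y+\eta)+a_1)$ on $(-\eta,\infty)$. Then $(b'+b^2)/2=y+\eta-\kappa$, and $b(y)=O(\sqrt y)$ at infinity.

Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[0,R]$, is supported in $[-\eta/2,2R]$, and has $|\chi'|\le2/R$ on $[R,2R]$. Let $u'=\chi b$ and $\Phi=(u''+u'^2)/2$. For large $R$ and all $y\ge0$,

$$\Phi(y)\le\chi(y)(y+\eta-\kappa)+O(R^{-1/2})\le y-\kappa+2\eta.$$

We take $U(t,y)=u(c(t)y)$ with $c$ smooth and positive. It is bounded with all its derivatives, because $u'$ has compact support. The integrand in the lemma is $h(t,c(t))$, where

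$$h(t,c)=\sup_{y\in\mathscr Y_t}\{\sigma^2(t)c^2\Phi(cy)-w(t)y\}\le\sigma^2(t)c^2\|\Phi\|_\infty.\tag{13}$$

Let $c_0=(w/\sigma^2)^{1/3}\in L^2[0,1]$. If $w(t)>0$, then $h(t,\cdot)$ is continuous on $(0,\infty)$ and

$$h(t,c_0(t))\le-(\kappa-2\eta)(\sigma(t)w(t))^{2/3}.$$

If $w(t)=0$, then $h(t,c)\to0$ as $c\to0$.

Choose smooth positive $c_i\to c_0$ in $L^2$ and almost everywhere. The bounds in (13) converge in $L^1$, so Fatou's lemma gives

$$\limsup_i\int_0^1h(t,c_i(t))\,dt\le-(1-2\eta/\kappa)K.$$

Take $\eta$ small and $i$ large. □

**Proof of Theorem 4.** Fix $\varepsilon>0$ and $\nu>1$, and take $U$ from Lemma 6. Constants below may depend on $U$ and $\nu$. Put

$$\xi_k=Z_k-\Lambda_Z'(\theta_k),\qquad\bar Y_k=n^{-1/3}\sum_{i\le k}\xi_i,\qquad b_k=U_y(k/n,\bar Y_k),\qquad d_k=U_{yy}(k/n,\bar Y_k).$$

Divide the steps into stages of length $m=\lceil n/(r_n+1)\rceil$, the last possibly shorter. Then $\tau=mn^{-2/3}\to0$. Write $[k]=m\lfloor(k-1)/m\rfloor$. Under $Q_n$, draw $Z_k$ from $p^{\alpha_k}$ with

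$$\alpha_k=\theta_k+n^{-1/3}b_{[k]}.$$

This sampler makes at most $r_n$ revisions.

Expanding $\Lambda_Z$ gives

$$\log\frac{dP^*}{dQ_n}=-n^{-1/3}\sum_kb_{[k]}\xi_k+\tfrac12n^{-2/3}\sum_kb_{[k]}^2\sigma_k^2+O(1).$$

Expanding the increments of the bounded sequence $U(k/n,\bar Y_k)$ and summing gives

$$n^{-1/3}\sum_kb_{k-1}\xi_k+\tfrac12n^{-2/3}\sum_kd_{k-1}\xi_k^2=O(1).$$

Both error terms are uniform over paths. Adding the two relations, we obtain

$$\log\frac{dP^*}{dQ_n}=\tfrac12n^{-2/3}\sum_k\sigma_k^2(d_{k-1}+b_{k-1}^2)+\sum_k\zeta_k+O(1),$$

where $v_k=b_{k-1}-b_{[k]}$ and

$$\zeta_k=n^{-1/3}v_k\xi_k+\tfrac12n^{-2/3}\big[d_{k-1}(\xi_k^2-\sigma_k^2)+(b_{[k]}^2-b_{k-1}^2)\sigma_k^2\big].$$

By (6), $|\bar Y_{k-1}-Y_n(t)|=O(n^{-1/3})$ for $t\in[(k-1)/n,k/n]$. The first sum therefore differs by $O(1)$ from

$$n^{1/3}\int_0^1\tfrac12\sigma^2(t)(U_{yy}+U_y^2)(t,Y_n(t))\,dt.$$

Now (5) and Lemmas 5 and 6 give the pathwise bound

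$$\Xi_n\le\exp\Big([\varepsilon+o(1)]n^{1/3}+\sum_k\zeta_k\Big).\tag{14}$$

It remains to control $\sum\zeta_k$. The $v_k$ are bounded and predictable. Under $Q_n$, the conditional means of $\xi_k$ and of $\xi_k^2-\sigma_k^2$ given the past are $O(n^{-1/3})$. Hence both $\zeta_k^2$ and the conditional mean of $\zeta_k$ are at most $C(n^{-2/3}|v_k|+1/n)$. It follows that

$$\mathbb E_{Q_n}[\exp(2\nu\zeta_k)\mid Z_1,\dots,Z_{k-1}]\le\exp\big(C(n^{-2/3}|v_k|+1/n)\big).$$

The resulting supermartingale and the Cauchy–Schwarz inequality give

$$\Big(\mathbb E_{Q_n}\exp\Big(\nu\sum_k\zeta_k\Big)\Big)^2\le\mathbb E_{Q_n}\exp\Big(C+Cn^{-2/3}\sum_k|v_k|\Big).\tag{15}$$

We have $|v_k|\le C(m/n+|\bar Y_{k-1}-\bar Y_{[k]}|)$. Within a stage, the increment of $\bar Y$ is a drift of size $O(\tau)$ plus a martingale of variance $O(\tau)$. So the contribution of one stage to $n^{-2/3}\sum|v_k|$ is at most $C\tau$, and its mean given the earlier stages is at most $C\tau^{3/2}$. Each stage thus multiplies the right side of (15) by at most $1+C\tau^{3/2}$.

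There are at most $2n^{1/3}/\tau$ stages. Hence (15) is at most $\exp(C+C\sqrt\tau\,n^{1/3})=\exp(o(n^{1/3}))$. By (14),

$$\limsup_nn^{-1/3}\log M_\nu(Q_n)^{1/\nu}\le\varepsilon.$$

Since $M_\nu^{1/\nu}$ is at least one and increases with $\nu$, a diagonal choice with $\varepsilon\downarrow0$ and $\nu\uparrow\infty$ completes the proof. □

## 5. Discussion and conclusion

A dominating point determines the correct drift for the sampler. Near a curved obstacle, the paths that carry the probability also keep their fluctuations at order $n^{1/3}$, well below the free order $n^{1/2}$. Lemma 2 shows that a predetermined drift cannot make this confinement cheaper. The tests in Lemma 4 show that, within $\mathscr C$, reducing the step variances produces paths that contribute negligibly to $P_n(E)$. Feedback helps once it acts many times in each window of $n^{2/3}$ steps.

For step laws with at least three support points and obstacles with $K>0$, Theorems 2 and 4 determine the best $n^{1/3}$ coefficient of $\log M_\nu$ among samplers with twisted plans. It equals $(\nu-\nu^{2/3})K$ when $r_n/n^{1/3}\to0$, and it equals zero when $r_n/n^{1/3}\to\infty$. We have not determined it when $r_n/n^{1/3}$ has a finite positive limit. Unbounded steps and multidimensional walks are also outside our results.

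## REFERENCES

CHAN, H. P. and LAI, T. L. (2007). Efficient importance sampling for Monte Carlo evaluation of exceedance probabilities. *Ann. Appl. Probab.* **17** 440–473.

CHATTERJEE, S. and DIACONIS, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28** 1099–1135.

DIEKER, A. B. and MANDJES, M. (2005). On asymptotically efficient simulation of large deviation probabilities. *Adv. in Appl. Probab.* **37** 539–552.

DUPUIS, P. and WANG, H. (2004). Importance sampling, large deviations, and differential games. *Stoch. Stoch. Rep.* **76** 481–508.

DUPUIS, P. and WANG, H. (2007). Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Math. Oper. Res.* **32** 723–757.

FERRARI, P. L. and SPOHN, H. (2005). Constrained Brownian motion: fluctuations away from circular and parabolic barriers. *Ann. Probab.* **33** 1302–1325.

GLASSERMAN, P. and WANG, Y. (1997). Counterexamples in importance sampling for large deviations probabilities. *Ann. Appl. Probab.* **7** 731–746.

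GROENEBOOM, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81** 79–109.

GUYADER, A. and TOUCHETTE, H. (2020). Efficient large deviation estimation based on importance sampling. *J. Stat. Phys.* **181** 551–586.

LI, M., REIMANN, H., SCHORLEPP, T. and STADLER, G. (2026). Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434.

MALLEIN, B. (2015). Maximal displacement of a branching random walk in time-inhomogeneous environment. *Stochastic Process. Appl.* **125** 3958–4019.

MOGULSKII, A. A. (1974). Small deviations in a space of trajectories. *Theory Probab. Appl.* **19** 726–736.

NEY, P. (1983). Dominating points and the asymptotics of large deviations for random walk on $\mathbb R^d$. *Ann. Probab.* **11** 158–167.

OTT, S. and VELENIK, Y. (2025). Random walk conditioned to stay above a non-flat floor: curvature effects. arXiv:2511.09280.

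SADOWSKY, J. S. (1996). On Monte Carlo estimation of large deviations probabilities. *Ann. Appl. Probab.* **6** 399–422.

SADOWSKY, J. S. and BUCKLEW, J. A. (1990). On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Trans. Inform. Theory* **36** 579–588.
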